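\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\begin{document}

\begin{center}
{\large\bf OSCILLATING DENSITY OF STATES OF GAUSSIAN BLOCK MATRICES\\
FROM THE NORMALIZATION OF A RATIO OF DETERMINANTS}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study hermitian matrices whose complex Gaussian $N\times N$ blocks sit on the bonds of a fixed finite lattice, which is connected, regular and bipartite. Br\'ezin, Hikami and Zee found that, within a distance of order $1/N$ from zero energy, the density of states is proportional to $|y|[J_0^2(y)+J_1^2(y)]$ in a rescaled energy $y$. We give a short proof that covers one matrix, the ring and the lattice, with convergence uniform for bounded $y$. The average of a ratio of two characteristic polynomials is a mixture of Bessel functions with positive coefficients. These coefficients need not be computed, because in the limit they are fixed by the fact that the ratio is one at equal arguments. No joint eigenvalue distribution, orthogonal polynomials or Grassmann variables are used. For a single matrix we also recover the universality to first order in a quartic perturbation, and the different law for a real Gaussian $(N+1)\times N$ block.
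\end{abstract}

\section{Introduction}

The spectrum of a matrix
\begin{equation}
M=\begin{pmatrix}0&C^\dagger\\ C&0\end{pmatrix}
\end{equation}
is symmetric about zero. For random $C$ the mean density of eigenvalues has a dip at the origin, followed by oscillations on the scale of the level spacing. Br\'ezin, Hikami and Zee \cite{BHZ} computed these oscillations for one complex Gaussian matrix. Their main result is that the same function of the rescaled energy appears for one matrix, for a ring of matrices and for a lattice of matrices.

We treat the three cases together. Fix $d>0$ and a doubly stochastic $m\times m$ matrix $S$. Assume that the bipartite graph which joins row $i$ to column $j$ when $S_{ij}>0$ is connected. Put $n=mN$, and let $C$ be an $n\times n$ matrix made of $N\times N$ blocks. Its entries are independent centered circular complex Gaussians, of variance $dS_{ij}/N$ in block $(i,j)$. The density of states is $\rho(\lambda)=\av{\frac1{2n}\Tr\delta(\lambda-M)}$.

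\medskip\noindent{\bf Theorem.} {\it For fixed $S$ and $d$, as $N\to\infty$,
\begin{equation}\label{main}
\rho\Big(\frac{\sqrt d\,y}{2n}\Big)\longrightarrow\frac{|y|}{2\sqrt d}\,\big[J_0^2(y)+J_1^2(y)\big],
\end{equation}
uniformly for $y$ in bounded sets.}

\medskip
One matrix is the case $m=d=1$, with $y=2N\lambda$. A connected bipartite lattice of $L=2m$ sites, each with $d$ neighbours, corresponds to $S_{ij}=1/d$ on the bonds. Thus $y=LN\lambda/\sqrt2$ for an even ring, and $y=LN\lambda/2$ for a periodic square lattice with even sides. These are the scaling variables of \cite{BHZ}. The prefactors printed there are half of ours in all three cases. This is a slip of normalization: for large $y$, (\ref{main}) tends to $1/(\pi\sqrt d)$, which is the height of the semi-circle. For one matrix our prefactor agrees with \cite[eq.~(2.9)]{EK}.

The one-matrix law is older than \cite{BHZ}; see \cite{F,NS,VZ}. Its standard proof derives the joint distribution of the eigenvalues, expresses the density through Laguerre polynomials, and applies their asymptotics. That route is not available on a lattice. There \cite{BHZ} uses Grassmann variables and a formal expansion about a degenerate saddle point, at which the leading term vanishes. Supersymmetric calculations of this kind have been made rigorous for block matrices in the bulk \cite{Sh}, and at the origin for up to three blocks \cite{EK}. Universality of the least singular value has been proved for other ensembles by means of local laws and Dyson Brownian motion \cite{CL}. We know of no earlier rigorous proof of the pointwise limit (\ref{main}) for a general lattice.

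Our starting point is the familiar ratio of two determinants, with the denominator written as a Gaussian integral; see \cite{DOTV,FS} for the chiral ensembles. The closest idea to ours is in \cite{BHZ}, where the average of the constant $1$ is used to avoid computing some fluctuation integrals. Here this normalization replaces the whole fermionic calculation. The numerator enters through polynomials with positive coefficients. Positivity and the normalization bound these polynomials, and the normalization then gives two linear equations for the two of them that survive.

Section 2 contains this argument and the complete proof for one matrix. Section 3 adds the two upper bounds needed on a lattice, and completes the proof of the Theorem. Sections 4 and 5 derive the two complementary results of \cite{BHZ} on the origin. Apart from textbook analysis and probability, the proof of the Theorem uses only the properties of Bessel functions stated in section 2.2.

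\section{One matrix}

\subsection{A ratio of determinants}

For any $m$, put $X=nC/\sqrt d$ and $W=X^\dagger X$. Let $f_N(x)=\av{\Tr\delta(x-W)}$, so that $\rho(\lambda)=(n|\lambda|/d)\,f_N(n^2\lambda^2/d)$. The Theorem follows if, for every $R$,
\begin{equation}\label{goal}
f_N(x)\to f(x):=J_0^2(2\sqrt x)+J_1^2(2\sqrt x)\qquad\text{uniformly on }0<x\le R.
\end{equation}
The function
\[
Z(w,s)=\av{\frac{\det(W+w)}{\det(W+s)}}
\]
is a polynomial in $w$, and is analytic in $s$ off $(-\infty,0]$. It satisfies
\begin{equation}\label{norm}
Z(s,s)=1,\qquad \partial_wZ(w,s)\big|_{w=s}=\av{\Tr (W+s)^{-1}}.
\end{equation}
For $s>0$ write $1/\det(W+s)=\pi^{-n}\int e^{-s|v|^2-|Xv|^2}dv$, and put $v=\sqrt r\,\theta$. Then
\begin{equation}\label{radial}
Z(w,s)=\frac1{(n-1)!}\int_0^\infty dr\,r^{n-1}e^{-sr}\av{\det(W+w)\,e^{-r|X\theta|^2}},
\end{equation}
where the average includes an independent uniform unit vector $\theta\in\mathbb C^n$.

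We use three elementary identities. The first is the Cauchy--Binet formula
\begin{equation}\label{CB}
\det(W+w)=\sum_{|\mathcal A|=|\mathcal B|}w^{\,n-|\mathcal B|}\,|\det X_{\mathcal A\mathcal B}|^2,
\end{equation}
a sum over all square submatrices. Next, if $\xi\in\mathbb C^N$ has independent Gaussian entries of variance $\sigma$, then
\begin{equation}\label{tilt}
\av{F(\xi)\,e^{-r|\xi|^2}}=t^N\av{F(\sqrt t\,\xi)},\qquad t=\frac1{1+\sigma r}.
\end{equation}
Finally, if $\Gamma_p$ is a random variable with density $u^{p-1}e^{-u}/(p-1)!$, then
\begin{equation}\label{gamma}
(1+\sigma r)^{-p}=(\sigma r)^{-p}\av{e^{-\Gamma_p/(\sigma r)}}.
\end{equation}

Now take $m=1$. By unitary invariance we may fix $\theta=(1,0,\dots,0)$, so that $X\theta$ is the first column of $X$, with $\sigma=N$. A minor either omits this column or is linear in it. By (\ref{CB}) and (\ref{tilt}), the average in (\ref{radial}) is therefore $t^NP_0(w)+t^{N+1}P_1(w)$, where $P_0$ and $P_1$ are polynomials with non-negative coefficients. Applying (\ref{gamma}) and absorbing constants, we obtain
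\begin{equation}\label{one}
Z(w,s)=A_0(w)\av{k_0(s,\Gamma_N/N)}+A_1(w)\av{k_1(s,\Gamma_{N+1}/N)},
\end{equation}
where $A_0$ and $A_1$ again have non-negative coefficients, and
\begin{equation}
k_l(s,\tau)=\int_0^\infty e^{-sr-\tau/r}\,\frac{dr}{r^{l+1}}.
\end{equation}
We shall need no other information about $A_0$ and $A_1$.

\subsection{Behavior near the origin}

Put $\chi(\tau)=1+\tau^{-m-1}$. The following facts are standard \cite[Ch.~10]{DLMF}. One has $k_l(s,\tau)=2(s/\tau)^{l/2}K_l(2\sqrt{s\tau})$. This is analytic in $s$ off $(-\infty,0]$ and continuous up to the upper side of the cut, where
\begin{equation}\label{cut}
k_l(-x+i0,\tau)=-\pi\,(x/\tau)^{l/2}\big[Y_l(2\sqrt{x\tau})+iJ_l(2\sqrt{x\tau})\big].
\end{equation}
For ${\rm Re}\,z\ge0$ one has $K_l(z)=O(1+|z|^{-l-1})$. Hence $k_l=O(\chi(\tau))$ for $l\le m$, locally uniformly in $s\ne0$, up to the cut. Also $|J_l(z)|\le(z/2)^l/l!$ for $z>0$, and the Wronskian is $J_0Y_1-J_1Y_0=-2/(\pi z)$.

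We state the next step in a form that will also serve on a lattice. The measures in it depend on $N$, while $m$ is fixed.

\medskip\noindent{\bf Lemma.} {\it Suppose that for $s>0$
\begin{equation}\label{mix}
Z(w,s)=\sum_{l=0}^m\int k_l(s,\tau)\,\nu_l(w,d\tau),
\end{equation}
where each $\nu_l(w,\cdot)$ is a polynomial in $w$ whose coefficients are positive measures on $(0,\infty)$. Suppose also that, for all $R,\delta>0$,
\begin{equation}\label{conc}
\int_{|\tau-1|>\delta}\chi(\tau)\,\nu_l(R,d\tau)\to0 .
\end{equation}
Let $A_l(w)=\int\nu_l(w,d\tau)$. Then, uniformly for bounded $x>0$,
\begin{equation}\label{dens}
f_N(x)=\sum_{l=0}^m A_l'(-x)\,x^{l/2}J_l(2\sqrt x)+o(1).
\end{equation}
If moreover $A_l(R)\to0$ for all $l\ge2$ and all $R>0$, then {\rm(\ref{goal})} holds.}

\medskip\noindent{\it Proof.} All terms of (\ref{mix}) are non-negative for $w,s>0$, and $k_l$ decreases with $\tau$. So $1=Z(R,R)\ge k_l(R,2)\,\nu_l(R,(0,2])$. Together with (\ref{conc}), this shows that $A_l(R)$ is bounded in $N$. For complex $|w|\le R$, both $\nu_l(w,\cdot)$ and $\partial_w\nu_l(w,\cdot)$ are dominated by $\nu_l(R+1,\cdot)$. Consequently, when we integrate against them a function which is $O(\chi)$ and continuous at $\tau=1$, we may set $\tau=1$ with an error $o(1)$.

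For large $N$, dominated convergence extends (\ref{mix}) analytically to the cut plane, and continuously to the upper side of the cut. Stieltjes inversion of the second identity in (\ref{norm}), with (\ref{cut}), gives
\begin{equation}\label{exact}
f_N(x)=\sum_l\int (x/\tau)^{l/2}J_l(2\sqrt{x\tau})\;(\partial_w\nu_l)(-x,d\tau).
\end{equation}
The integrand is bounded by $x^l/l!$ and is jointly continuous on $x\ge0$, $\tau>0$. We may thus set $\tau=1$ uniformly for bounded $x$, which proves (\ref{dens}).

Suppose now that the terms with $l\ge2$ tend to zero. For fixed $x>0$, take the imaginary and real parts of $Z(s,s)=1$ at $s=-x+i0$. With all Bessel functions evaluated at $2\sqrt x$, they read
\begin{align*}
A_0(-x)\,J_0+A_1(-x)\sqrt x\,J_1&=o(1),\\
A_0(-x)\,Y_0+A_1(-x)\sqrt x\,Y_1&=-1/\pi+o(1).
\end{align*}
The determinant of this system is $-1/\pi$, by the Wronskian. Therefore
\begin{equation}\label{coeff}
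A_0(-x)\to-\sqrt x\,J_1(2\sqrt x),\qquad A_1(-x)\to J_0(2\sqrt x).
\end{equation}
The polynomials $A_l$ are bounded on every disc. By Vitali's theorem they converge locally uniformly in the plane, together with their derivatives. Differentiating (\ref{coeff}) gives $A_0'(-x)\to J_0$ and $A_1'(-x)\to J_1/\sqrt x$, and (\ref{dens}) becomes (\ref{goal}). \hfill$\square$

\medskip
To apply the Lemma, recall that $\Gamma_p/n\to1$ when $p-n$ stays bounded, and that its negative moments of any fixed order are bounded for large $n$. The Chernoff and Cauchy--Schwarz inequalities give
\begin{equation}\label{LLN}
\av{\chi(\Gamma_p/n)}=O(1),\qquad
\av{\chi(\Gamma_p/n)\,{\bf 1}_{|\Gamma_p/n-1|>\delta}}=O(e^{-cn}),\quad c=c(\delta)>0.
\end{equation}
In (\ref{one}), $\nu_l(w,\cdot)$ is $A_l(w)$ times the law of $\Gamma_{N+l}/N$. The identity $Z(R,R)=1$ bounds $A_l(R)$, so (\ref{conc}) follows from (\ref{LLN}). There are no terms with $l\ge2$. This proves the Theorem for one matrix.

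\section{Ring and lattice of matrices}

For general $m$, the entries of $X$ in block $(i,j)$ have variance $m^2NS_{ij}$. We check the hypotheses of the Lemma. Below, $\kappa$ denotes positive constants which depend only on $S$ and $R$.

\subsection{The positive representation}

Fix $\theta$, let $y_j$ be the squared norm of its $j$-th block, and put $\beta_i=m\sum_jS_{ij}y_j$. Let $X_i$ be the $i$-th block row of $X$. The vector $\xi_i=X_i\theta\in\mathbb C^N$ has independent entries of variance $n\beta_i$. The rows of $X_i$ are independent and identically distributed, so Gaussian regression gives
\[
X_i=X_i'+\xi_ic_i,
\]
with $c_i$ a non-random row vector and $X_i'$ independent of $\xi_i$.

A determinant in which the row $c_i$ occurs twice vanishes. Hence each minor of $X$ is affine in each $\xi_i$. It is a sum $\sum_U D_U$ over subsets $U\subset\{1,\dots,m\}$, where $D_U$ is linear in each $\xi_i$ with $i\in U$ and does not involve the others. Different $D_U$ are orthogonal, by the symmetries $\xi_i\to-\xi_i$. Then (\ref{CB}) and (\ref{tilt}) give, with the average taken over $X$ only,
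\begin{equation}\label{PU}
\av{\det(W+w)\,e^{-r|X\theta|^2}}=\sum_UP_U(w,\theta)\prod_{i=1}^m(1+n\beta_ir)^{-N_i}.
\end{equation}
Here $N_i=N+{\bf 1}_{i\in U}$, and the $P_U$ are polynomials in $w$ with non-negative coefficients. Setting $r=0$ shows that
\begin{equation}\label{dom}
P_U(R,\theta)\le P(R):=\av{\det(W+R)}.
\end{equation}
Insert (\ref{PU}) in (\ref{radial}), and apply (\ref{gamma}) to each factor, with independent Gamma variables. This yields (\ref{mix}), with
\begin{equation}\label{nu}
\nu_l(w,E)=\sum_{|U|=l}\av{\frac{P_U(w,\theta)}{(n-1)!\,n^{n+l}}\;\prod_i\beta_i^{-N_i}\;{\bf 1}_{\tau_U\in E}},
\qquad \tau_U=\sum_i\frac{\Gamma_{N_i}}{n\beta_i}.
\end{equation}
It remains to bound $P(R)$ and the average over $\theta$.

\subsection{The averaged determinant}

We claim that
\begin{equation}\label{Pbound}
P(R)\le\kappa\,n!\,n^n .
\end{equation}
Distinct monomials in the expansion of a minor are orthogonal. By (\ref{CB}), $P(R)$ is therefore a sum over partial matchings of rows with columns, as in \cite{GG}. A matched pair has its variance as weight, and an unmatched row or column has weight $\sqrt R$.

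Consider the matchings with $e_{ij}$ pairs in block $(i,j)$, with $p_i$ unmatched rows in block row $i$, and with $q_j$ unmatched columns in block column $j$. Their number is $(N!)^{2m}/\prod e_{ij}!\prod p_i!\prod q_j!$. Hence
\[
P(R)=(N!)^{2m}\,m^{2n}\,e^{\,n+2\sqrt R}\;
{\rm Prob}\Big(p_i+\sum_je_{ij}=N=q_j+\sum_ie_{ij}\ \text{ for all }i,j\Big),
\]
where $e_{ij}$, $p_i$, $q_j$ are now independent Poisson variables of means $NS_{ij}$, $\sqrt R/m$, $\sqrt R/m$.

Choose a spanning tree of the graph of $S$, and condition on all the variables except the $e_{ij}$ on its $2m-1$ edges. Removing leaves one at a time, we see that the constraints determine these remaining variables. Each of them takes a prescribed value with probability at most $\kappa N^{-1/2}$. So the probability is at most $\kappa N^{-m+1/2}$. Stirling's formula gives $P(R)\le\kappa\,n^{2n}e^{-n}\sqrt n$, which is (\ref{Pbound}).

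\subsection{The average over directions}

The vector $(y_j)$ has the Dirichlet density $(n-1)!\,(N-1)!^{-m}\prod y_j^{N-1}$. Use the coordinates $h_j=\log(y_j/y_m)$, so that $h_m=0$ and $dy_1\cdots dy_{m-1}=(\prod_{j=1}^m y_j)\,dh$. By Stirling's formula, the density of $h$ is at most $\kappa N^{(m-1)/2}\prod(my_j)^N$. Moreover
\[
\frac{\prod_j my_j}{\prod_i\beta_i}=e^{-\Phi(h)},\qquad
\Phi(h)=\sum_i\log\sum_jS_{ij}e^{h_j}-\sum_jh_j .
\]
The function $\Phi$ is the convex function familiar from matrix scaling. Since $S$ is doubly stochastic, $\Phi$ and its gradient vanish at $h=0$. Its Hessian there is the quadratic form
\[
\sum_i\Big[\sum_jS_{ij}h_j^2-\Big(\sum_jS_{ij}h_j\Big)^2\Big].
\]
This vanishes only if $h$ is constant on the neighbours of every $i$. By connectedness, and because $h_m=0$, that forces $h=0$. Taylor's formula near zero, and convexity away from zero, give
\begin{equation}\label{Phi}
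\Phi(h)\ge\kappa^{-1}\min(|h|^2,|h|).
\end{equation}

Each $\beta_i$ is a ratio of two averages of the numbers $e^{h_j}$, so $|\log\beta_i|\le2|h|$. It follows that $|\log\tau_U-\log G|\le2|h|$, where $G=\sum_i\Gamma_{N_i}/n$. The variable $G$ is independent of $h$ and has the law of $\Gamma_{n+l}/n$. Inserting these bounds, (\ref{dom}) and (\ref{Pbound}) in (\ref{nu}), we find
\[
\int_E\chi(\tau)\,\nu_l(R,d\tau)\le\kappa\,n^{1-l}N^{(m-1)/2}\sum_{|U|=l}\int_{\mathbb R^{m-1}}dh\;e^{-N\Phi(h)+\kappa|h|}\av{\chi(G)\,{\bf 1}_{\tau_U\in E}}.
\]

Take first $E=(0,\infty)$. By (\ref{Phi}) and (\ref{LLN}) the integral is $O(N^{-(m-1)/2})$. Thus $A_l(R)=O(n^{1-l})$, which tends to zero for $l\ge2$.

Take next $E=\{|\tau-1|>\delta\}$. Then $\tau_U\in E$ requires $|h|>\delta'$ or $|G-1|>\delta'$, for some $\delta'>0$ depending only on $\delta$. The first case contributes an exponentially small amount by (\ref{Phi}), and the second by (\ref{LLN}). This proves (\ref{conc}).

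The Lemma now gives (\ref{goal}), and the Theorem is proved. \hfill$\square$

\section{Non-Gaussian probability distribution}

For one matrix, consider the weight $\exp[-N\Tr C^\dagger C-Ng\Tr(C^\dagger C)^2]$ with $g\ge0$. It was shown in \cite{BHZ} that, to first order in $g$, only the scale of the oscillations changes. This follows from section 2 and two integrations by parts, of the type used in loop equations.

Let $F=\Tr\phi(W)$, with $\phi$ smooth and compactly supported in $(0,\infty)$. The vector fields $X$ and $XX^\dagger X$ have real divergences $2N^2$ and $4N\Tr W$. They vary $W$ by $2W$ and $2W^2$. In the Gaussian ensemble, therefore,
\[
\av{\Tr W\phi'(W)}=\av{(\tfrac1N\Tr W-N^2)F},\quad
\av{\Tr W^2\phi'(W)}=\av{(\tfrac1N\Tr W^2-2N\Tr W)F}.
\]
The perturbation is $gN^{-3}\Tr W^2$, and $\av{\Tr W^2}=2N^5$. Eliminating $\av{F\Tr W}$, we get
\[
\partial_g\av F\big|_{g=0}=-N^{-3}\,{\rm Cov}(\Tr W^2,F)=-\av{\Tr\,(2W+N^{-2}W^2)\,\phi'(W)}.
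\]
So the coefficient of $g$ in the density is exactly $[(2x+x^2/N^2)f_N(x)]'$.

For $m=1$ the $x$-derivatives of the two kernels in (\ref{exact}) are bounded by $\tau$ and by $1$. Since $\av{|\Gamma_{N+l}/N-1|}\to0$ and the $A_l$ converge with their derivatives, $f_N'\to f'$. The coefficient of $g$ thus tends to
\begin{equation}
2\,[xf(x)]'=2J_0^2(2\sqrt x).
\end{equation}
This is the first-order term of $(1+2g)\,f((1+2g)x)$, as claimed.

\section{Real matrices}

Let $C$ be a real $(N+1)\times N$ matrix with weight $\exp(-N\Tr C^TC)$. Put $X=\sqrt2NC$ and $W=X^TX$, and define $f_N$ and $Z$ as before. We show that, uniformly for bounded $x>0$,
\begin{equation}\label{real}
f_N(x)\to J_0^2(y)+J_1^2(y)-\frac{J_0(y)J_1(y)}y,\qquad y=2\sqrt x .
\end{equation}
This is the function found in \cite{BHZ}; see also \cite{NS}. In terms of the energy, $y=2\sqrt2N\lambda$, which is twice the argument printed in \cite{BHZ}.

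Up to a constant, $1/\det(W+s)$ is the integral of $\exp[-\Tr V^T(W+s)V/2N]$ over real $N\times2$ matrices $V$. Put
\[
T=\Tr V^TV,\qquad p=\det V^TV,\qquad q=\det(1+V^TV)=1+T+p.
\]
By the $2\times2$ Wishart formula, $dV$ becomes a constant times $p^{(N-3)/2}dT\,dp$ on $0<p<T^2/4$. The factor $\exp(-\Tr V^TWV/2N)$ has mean $q^{-(N+1)/2}$. In an eigenbasis of $VV^T$ it multiplies the variances of two columns by $t_1$ and $t_2$, where $t_1+t_2=(2+T)/q$ and $t_1t_2=1/q$. By (\ref{CB}), the reweighted mean of $\det(W+w)$ is a constant times
\[
B_2+N(t_1+t_2)B_1+N^2t_1t_2B_0,\qquad
B_l(w)=\sum_k\binom{N-2}{k-l}\frac{N^{l-k}w^k}{(k+1)!}.
\]
Termwise domination gives $B_l\to w^lb^{(l)}(w)$ locally uniformly, where $b(w)=\sum_k w^k/(k!(k+1)!)$. Note that $wb''+2b'=b$ and $b(-x)=J_1(2\sqrt x)/\sqrt x$.

Put $T=2Nr$, $u=1+1/(Nr)$ and $v=1+1/(2Nr)$. The substitution $z=p/q$ turns $p^{(N-3)/2}q^{-(N+1)/2}dp$ into $z^{(N-3)/2}dz/(1+T)$ on $0<z<u^{-2}$, and $1/q$ into $(1-z)/(1+T)$. Integrating over $z$, we obtain, with a constant $c_N>0$,
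\[
Z=c_N\int_0^\infty\frac{dr}r\,\frac{e^{-sr}}{u^{N-1}v}
\Big[B_2+\frac N{N+1}\Big(2uB_1+\frac{B_0}r\Big)\Big(\frac1v+\frac{N-1}{Nru^2}\Big)\Big].
\]
Each term contains a factor $u^{-i}v^{-j}$ with $|i-N|\le2$ and $j\in\{1,2\}$. This factor equals $\av{e^{-\tau/r}}$ with $\tau=\Gamma_i/N+\Gamma_j/(2N)$, which tends to $1$ and has bounded negative moments. So $Z$ has the form (\ref{mix}) with $l\le2$, and
\[
c_N^{-1}(A_0,A_1,A_2)\to(wb,\;b+2wb',\;b).
\]

An integration by parts gives $k_2=k_1+sk_0$ at $\tau=1$. Hence $Z(s,s)/c_N$ tends to $2[sb\,k_0+(sb)'k_1]$. By (\ref{coeff}), the bracket is the limit of (\ref{one}) at $w=s$, which is $1$. Thus $c_N\to\frac12$, condition (\ref{conc}) holds, and (\ref{dens}) applies. Using $xJ_2=\sqrt xJ_1-xJ_0$, with argument $2\sqrt x$, it gives $f_N(x)\to f(x)-\frac12b(-x)J_0(2\sqrt x)$. This is (\ref{real}).

\section{Discussion}

For complex blocks, the mechanism behind the universality is that the ratio of determinants reduces to a combination of $k_0$ and $k_1$. The normalization leaves only one such combination. The lattice enters only through the upper bounds of sections 3.2 and 3.3, whose powers of $N$ compensate each other. The fluctuation determinants, which carry the dependence on the shape of the lattice, are never evaluated.

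The number of sites is fixed throughout, so nothing is proved here about the random flux problem, where it grows and $N=1$. For one matrix, universality for non-Gaussian potentials beyond first order was obtained with orthogonal polynomials in \cite{Ni,ADMN}. The corresponding conjecture of \cite{BHZ} for non-Gaussian blocks on a lattice is not addressed here, since the step (\ref{tilt}) needs a Gaussian weight.

\end{document}
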